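# How Many Features Survive Kernel Screening? Minimax Bounds on the Size of the Screened Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening procedure is useful only if the set it retains is small. In standard regression models, screening at signal level $\delta$ retains $O(\lambda\delta^{-2})$ of the $p$ features, where $\lambda$ is the top eigenvalue of the design. We find what replaces this bound for *sup*-HSIC screening, which optimizes the kernel separately for each feature. Let the response lie in $\mathbb R^d$, with $d$ fixed, and let its Gaussian kernel range over all metrics. Assume that every relevant feature has *sup*-HSIC at least $\delta$, and that the covariates satisfy a moment inequality of order $2h$ with constant $\lambda$, as $2h$-wise independent covariates do. For small $\delta$, $\lambda$ above a constant and $n\gtrsim\delta^{-2}\log p$, the minimax expected size over all sure screening procedures is of order $\min\{p,\lambda\delta^{-2d/h}\}$ if $h<d$, and $\min\{p,\lambda\delta^{-2}\}$ if $h>d$. At $h=d$, the term $\lambda\delta^{-2}$ gains a factor between $\log(1/\delta)$ and $\log^2(1/\delta)$, and the factor is $\log^2(1/\delta)$ when $d=1$. The upper bounds are attained by *sup*-HSIC screening. The lower bounds hold for every sample size and use at most $2h+1$ relevant features.

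## 1 Introduction

When the number of features $p$ is exponentially larger than the sample size $n$, it is common to rank the features by their marginal association with the response and discard most of them (Fan and Lv, 2008). Such a procedure needs two guarantees. It should keep every relevant feature, which is the sure screening property, and it should keep few features in total.

In regression models the second guarantee is governed by an eigenvalue. If the relevant features have marginal signal of order $n^{-\kappa}$, the screened set has size $O(n^{2\kappa}\lambda_{\max})$, where $\lambda_{\max}$ is the top eigenvalue of a covariance matrix of the design (Fan and Song, 2010; Fan et al., 2011). Eigenvalue bounds are also known for screening by maximal correlation (Huang and Zhu, 2016) and by kernel canonical correlation (Liu et al., 2016). In these results the basis or kernel is fixed in advance.

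Balasubramanian, Sriperumbudur and Lebanon (2013), henceforth BSL, generalized distance correlation screening (Li et al., 2012) by maximizing the Hilbert–Schmidt independence criterion (HSIC) over a family of kernels. They proved sure screening for their procedure, *sup*-HSIC-SIS, with the same exponential rate for every VC-subgraph family. Their bound on the size of the screened set, however, is linear in $p$. It is natural to ask whether it can be improved to $O(n^{2\kappa}\lambda_{\max})$.

The main contribution of this paper is to show that it cannot, by any procedure working under BSL's assumptions, and to find the correct order for Gaussian kernels. Take pairwise independent covariates, for which the eigenvalue equals one under all coordinatewise transformations. For a scalar response, the minimax size is $n^{2\kappa}\log^2n$. For a response in $\mathbb R^d$, $d\ge2$, whose kernel has an optimized metric, it is $n^{2\kappa d}$. Both statements assume that $p$ exceeds these sizes and that $\log p=o(n^{1-2\kappa})$.

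The size is thus governed by more than pairwise dependence. With $2h$-wise independent covariates and $h<d$, it is $n^{2\kappa d/h}$, and it falls to the classical $n^{2\kappa}$ once $h>d$. Our upper bound applies to general output spaces, under a polynomial covering condition on the kernel family.

Earlier lower bounds for HSIC concern the estimation of its value for a fixed kernel (Kalinke and Szabó, 2024; Cribeiro-Ramallo et al., 2026). Liu and Ruan (2024) showed that maximizing HSIC over subsets can miss relevant features. Our concern is the number of irrelevant features that must be kept. The upper bound borrows from the construction of low-crossing partitions by packing arguments (Chazelle and Welzl, 1989; Matoušek, 1999). The examples adapt Rudin's (1960) $\Lambda(2h)$ sets, the construction of limited independence from characters (Alon et al., 1986), and the Hilbert matrix example for the Rademacher–Menshov inequality (see Kwapień and Pełczyński, 1970).

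Section 2 recalls *sup*-HSIC, and Section 3 introduces the condition on the covariates. Section 4 contains the main theorem, the upper bound and a reduction for the lower bounds. Section 5 gives the examples, and Section 6 discusses what remains. Auxiliary lemmas are proved in the appendix.

## 2 Kernel families and *sup*-HSIC

Let $k$ and $l$ be measurable kernels on $\mathcal X$ and $\mathcal Y$ with separable RKHSs, and write $\varphi_k(x)=k(\cdot,x)$ and $\psi_l(y)=l(\cdot,y)$. The unsquared HSIC (Gretton et al., 2005) is
$$\gamma_{k,l}(X,Y)=\big\|\mathsf E\,[(\varphi_k(X)-\mathsf E\varphi_k(X))\otimes\psi_l(Y)]\big\|.$$
For kernel families $\mathcal K_{\mathcal X},\mathcal K_{\mathcal Y}$ and covariates $X_1,\dots,X_p$, put
$$\omega_r=\sup\{\gamma_{k,l}(X_r,Y):k\in\mathcal K_{\mathcal X},\ l\in\mathcal K_{\mathcal Y}\}.$$
Let $\widehat\omega_r$ be the same quantity under the empirical measure of $n$ i.i.d. samples. For uniformly bounded families, $\omega_r$ is Lipschitz in the law of $(X_r,Y)$ with respect to total variation.

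Our main example is the Gaussian family with an arbitrary metric,
$$\mathcal G_d=\big\{\exp\big(-(y-y')^\top\Sigma\,(y-y')\big):\Sigma\succeq0\big\},\qquad y,y'\in\mathbb R^d .$$
The isotropic Gaussian kernels are those with $\Sigma=\sigma I$. For $d=1$ this is the bandwidth family used by BSL.

The kernels in $\mathcal G_1$, in $\mathcal G_d$ and in their product have the form $e^{-f}$, with $f$ in a finite-dimensional vector space. These families are therefore VC-subgraph, and have bounded Rademacher chaos complexity (Sriperumbudur et al., 2009). For $\mathcal K_{\mathcal X}=\mathcal G_1$ and $\mathcal K_{\mathcal Y}=\mathcal G_d$, Theorem 4.1 of BSL then gives a constant $C_d$ such that, under every law,
$$\Pr\Big(\max_{r\le p}|\widehat\omega_r-\omega_r|\ge u\Big)\le 6p\,e^{-nu^2/C_d}\qquad\text{for }u\ge C_d/\sqrt n. \tag{1}$$

## 3 Screening with dependent covariates

As in BSL, $\mathcal M$ is the set of $r$ for which $\mathbb P(Y\mid X)$ depends on $X_r$. In our examples $X$ has full support on a product of finite sets, so this definition is unambiguous. At signal level $\delta$, *sup*-HSIC-SIS returns
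$$\widehat{\mathcal M}=\{r:\widehat\omega_r\ge\delta/2\}.$$
The parametrization of BSL is $\delta=2c_0n^{-\kappa}$, with $0\le\kappa<1/2$.

Some restriction on the covariates is needed, since all of them could be noisy copies of one relevant feature. We use a higher-moment version of the top eigenvalue.

**Definition 1.** For an integer $h\ge1$, let $\lambda_h(X)$ be the least $\lambda$ such that, for all bounded measurable $f_1,\dots,f_p$,
$$\Big\|\sum_r\big(f_r(X_r)-\mathsf Ef_r(X_r)\big)\Big\|_{L^{2h}}^2\le\lambda\sum_r\|f_r\|_\infty^2 .$$

The number $\lambda_1(X)$ is at most the largest eigenvalue of a correlation matrix of $(f_r(X_r))_r$, maximized over the $f_r$. That quantity was studied by Guo and Zhang (2022). We will use three elementary properties.

**P1** If the $X_r$ are $2h$-wise independent, then $\lambda_h(X)\le4h$. Indeed, the $2h$-th moment of the sum is the same as under full independence. By Hoeffding's inequality it is at most $2\,h!\,(2\sum_r\|f_r\|_\infty^2)^h$.

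**P2** If the covariates are divided into groups, $\lambda_h(X)$ is at most the sum of the values for the groups. This follows from the triangle and Cauchy–Schwarz inequalities.

**P3** If each $W_r$ is uniform on $\{-1,1\}$, then $\lambda_h(W)=\sup_{\|a\|_2=1}\|\sum_ra_rW_r\|_{L^{2h}}^2$.

### 3.1 The earlier cardinality bound

Theorem 4.2 of BSL gives $|\widehat{\mathcal M}|=O(n^\kappa pA)$ with high probability, where $A$ bounds the kernels. They suggest taking $A$ of order $n^\tau/p$ to obtain a polynomial size. Rescaling the kernels also rescales the signal, however, and $\omega_r\le A$. Their signal assumption therefore forces $A\ge2c_0n^{-\kappa}$, in which case the bound is at least of order $p$. We fix $A=1$ throughout.

## 4 Theoretical analysis

The first three assumptions below are those of BSL. The fifth is needed only for the general upper bound.

**A1** $k(x,x)\le1$ for all $k\in\mathcal K_{\mathcal X}$ and all $x$.

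**A2** $l(y,y)\le1$ for all $l\in\mathcal K_{\mathcal Y}$ and all $y$.

**A3** $\min_{r\in\mathcal M}\omega_r\ge\delta$.

**A4** $\lambda_h(X)\le\lambda$.

**A5** There are $B,\alpha>0$ with the following property. For every finitely supported probability $\mu$ on $\mathcal K_{\mathcal Y}\times\mathcal Y$ and every $\eta\in(0,1]$, the space $\mathcal Y$ can be divided into at most $B\eta^{-\alpha}$ sets of diameter at most $\eta$ in the pseudometric
$$\rho_\mu(y,y')=\int|l(y,z)-l(y',z)|\,d\mu(l,z).$$

Lemma 1 in the appendix shows that $\mathcal G_d$ satisfies A5 with $\alpha=d$.

**Definition 2.** Let $\mathcal P$ be the class of laws on $\mathbb R^p\times\mathbb R^d$ that satisfy A3, A4 and $|\mathcal M|\le2h+1$. A procedure $\widetilde{\mathcal M}$, possibly randomized, is *sure* on $\mathcal P$ if $\Pr(\mathcal M\subseteq\widetilde{\mathcal M})\ge1/2$ under every law in $\mathcal P$. The minimax cardinality is
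$$N^*=\inf_{\widetilde{\mathcal M}\text{ sure}}\ \sup_{\mathbb P\in\mathcal P}\ \mathsf E_{\mathbb P}|\widetilde{\mathcal M}| .$$

Define $\Phi_-(\delta)$ and $\Phi_+(\delta)$ as follows.

| Regime | $\Phi_-(\delta)$ | $\Phi_+(\delta)$ |
|---|---|---|
| $h<d$ | $\delta^{-2d/h}$ | $\delta^{-2d/h}$ |
| $h=d=1$ | $\delta^{-2}\log^2(1/\delta)$ | $\delta^{-2}\log^2(1/\delta)$ |
| $h=d\ge2$ | $\delta^{-2}\log(1/\delta)$ | $\delta^{-2}\log^2(1/\delta)$ |
| $h>d$ | $\delta^{-2}$ | $\delta^{-2}$ |

**Theorem 4.1.** *Let $\mathcal K_{\mathcal X}=\mathcal G_1$ and $\mathcal K_{\mathcal Y}=\mathcal G_d$. There are positive constants $c,C,\delta_0,\lambda_0$, depending only on $d$ and $h$, such that the following hold for $\delta\le\delta_0$, $\lambda\ge\lambda_0$ and $p>2h$.*

*(a) For every $n$, we have $N^*\ge c\min\{p,\lambda\Phi_-(\delta)\}$.*

*(b) If $n\ge C\delta^{-2}\log p$, then sup-HSIC-SIS is sure on $\mathcal P$, and*
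$$N^*\le\sup_{\mathcal P}\mathsf E|\widehat{\mathcal M}|\le\min\{p,C\lambda\Phi_+(\delta)\}.$$

*(c) If A4 is replaced by $2h$-wise independence of the covariates, then (a) and (b) hold with $\lambda=1$. The one exception is $h=d\ge2$, where (a) is asserted with $\delta^{-2}$ in place of $\Phi_-$.*

*Proof.* For (b), apply (1) with $u=\delta/4$. If $C$ is large, then with probability at least $1-1/p$,
$$\mathcal M\subseteq\widehat{\mathcal M}\subseteq\{r:\omega_r\ge\delta/4\}.$$
Theorem 4.2 below and Lemma 1 bound the size of the last set by a constant times $\lambda\Phi_+(\delta)$. The exceptional event adds at most one to the expectation.

For (a), Section 5 constructs a $\delta$-system (Definition 3) of size at least a constant times $\Phi_-(\delta)$. Its signs satisfy $\lambda_h(W)\le\Lambda$ for a constant $\Lambda=\Lambda(h)\ge4h$. Take $\lambda_0=2\Lambda$ and apply Theorem 4.3 with $t=\lfloor(\lambda-4h)/\Lambda\rfloor\ge\lambda/(4\Lambda)$.

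For (c), the upper bound follows in the same way from P1. The lower bound uses Theorem 4.3 with $t=1$ and the systems of Sections 5.1, 5.2 and 5.4, whose signs are $2h$-wise independent. □

Note that $d$ affects only the constants in the sure screening bound (1), while it enters the exponent of the cardinality. For example, let the covariates be pairwise independent, $d=2$, $\kappa>1/4$ and $p\ge n^2$. Then every sure procedure keeps at least of order $n^{4\kappa}$ features on average under some law. In particular, no rule that keeps at most $n$ features is sure for large $n$.

### 4.1 Upper bounding the cardinality

The next result concerns arbitrary input and output spaces, and makes no sparsity assumption.

**Theorem 4.2.** *Assume A1, A2, A4 and A5. Let $0<\delta\le1$ and $J=\lceil\log_2(32/\delta^2)\rceil$. Then*
$$\#\{r:\omega_r\ge\delta\}\le64\,\lambda B^{1/h}\,\delta^{-2}\Big(\sum_{j=1}^J2^{j(\alpha/h-1)/2}\Big)^2 .$$
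*For fixed $B,\alpha,h$ and small $\delta$, this is $O(\lambda\delta^{-2\alpha/h})$ if $h<\alpha$, $O(\lambda\delta^{-2}\log^2(1/\delta))$ if $h=\alpha$, and $O(\lambda\delta^{-2})$ if $h>\alpha$.*

The proof smooths the response at $J$ scales, using operators that are common to all features. Assumption A5 controls what the smoothing removes. Assumption A4 limits the total signal that can remain.

*Proof.* **Step 1: a finite response.** Let $I=\{r:\omega_r\ge\delta\}$. For $r\in I$, choose kernels $k_r,l_r$ with $\gamma_{k_r,l_r}(X_r,Y)\ge3\delta/4$, and denote their feature maps by $\varphi_r,\psi_r$.

The map $y\mapsto(\psi_r(y))_{r\in I}$ is bounded and takes values in a separable Hilbert space. Hence there is a $\mathcal Y$-valued function $Y'$ of $Y$, taking finitely many values, with $\mathsf E\|\psi_r(Y)-\psi_r(Y')\|^2\le\delta^2/16$ for all $r\in I$. By Cauchy–Schwarz, $\gamma_{k_r,l_r}(X_r,Y')\ge\delta/2$.

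Let $P$ be the law of $Y'$ and $\Omega$ its support. Define
$$v_r(y)=\mathsf E[\varphi_r(X_r)-\mathsf E\varphi_r(X_r)\mid Y'=y],\qquad (K_rg)(y)=\int l_r(y,z)g(z)\,dP(z).$$
Operators on $L^2(P)$ act coordinatewise on Hilbert-valued functions, with the same norm. We have
$$\|K_r\|\le1,\qquad\|v_r\|_2\le1,\qquad\|K_r^{1/2}v_r\|_2=\gamma_{k_r,l_r}(X_r,Y')\ge\delta/2. \tag{2}$$

**Step 2: a Bessel-type inequality.** Put $q=2h/(2h-1)$. We claim that, for every real function $g$ on $\Omega$,
$$\sum_{r\in I}\Big\|\int g\,v_r\,dP\Big\|^2\le\lambda\|g\|_q^2. \tag{3}$$
Let $m_r=\int gv_r\,dP$ and $f_r=\langle m_r,\varphi_r(\cdot)\rangle$, so that $\|f_r\|_\infty\le\|m_r\|$. By Hölder's inequality and A4,
$$\sum_r\|m_r\|^2=\mathsf E\Big[g(Y')\sum_r\big(f_r(X_r)-\mathsf Ef_r(X_r)\big)\Big]\le\|g\|_q\Big(\lambda\sum_r\|m_r\|^2\Big)^{1/2}.$$
This proves (3).

**Step 3: common smoothing operators.** Fix $\eta\in(0,1]$. For a partition of $\Omega$, let $\Pi$ denote conditional expectation on its cells. Consider the finite set of functions $l_r(\cdot,z)$, with $r\in I$ and $z\in\Omega$. For any probability $\mu$ on this set, A5 gives a partition with at most $B\eta^{-\alpha}$ cells such that
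$$\int\|(\mathrm{Id}-\Pi)g\|_1\,d\mu(g)\le\eta.$$
This holds because the left side is at most the mean $\rho_\mu$-distance between two points drawn from the same cell.

By the minimax theorem for finite games, there is a random partition with at most $B\eta^{-\alpha}$ cells for which $\mathsf E\|(\mathrm{Id}-\Pi)l_r(\cdot,z)\|_1\le\eta$ for all $r$ and $z$. Put $T=\mathsf E\Pi$. This operator is self-adjoint and is a contraction on every $L^a(P)$, $1\le a\le\infty$. Also $\|(\mathrm{Id}-T)K_r\|_{1\to1}\le\eta$.

It follows that the self-adjoint operator $(\mathrm{Id}-T)K_r(\mathrm{Id}-T)$ has norm at most $2\eta$ on $L^1$. It has the same bound on $L^\infty$ by duality, and on $L^2$ by interpolation. Thus
$$\|K_r^{1/2}(\mathrm{Id}-T)\|_{2\to2}\le\sqrt{2\eta}\qquad(r\in I). \tag{4}$$
For $1\le j\le J$, let $T_j$ be the operator obtained with $\eta=2^{-j}$. Put $T_0=0$, which satisfies (4) with $\eta=1$.

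**Step 4: the signal remaining at each scale.** Let $V_j=T_jT_{j+1}\cdots T_J$ and $V_{J+1}=\mathrm{Id}$. Take a partition $\Pi$ occurring in the average that defines $T_j$. The value of $\Pi V_{j+1}v_r$ on a cell $E$ is $\int g_Ev_r\,dP$, where
$$g_E=V_{j+1}^*\mathbf 1_E/P(E),\qquad\|g_E\|_q\le P(E)^{-1/(2h)}.$$
By (3) and concavity,
$$\sum_{r\in I}\|\Pi V_{j+1}v_r\|_2^2\le\lambda\sum_EP(E)^{1-1/h}\le\lambda\,(B2^{j\alpha})^{1/h}.$$
Averaging over $\Pi$ and using Jensen's inequality gives
$$\sum_{r\in I}\|V_jv_r\|_2^2\le\lambda\,(B2^{j\alpha})^{1/h}. \tag{5}$$

**Step 5: summing the scales.** Since $T_0=0$, we have the telescoping identity
$$\mathrm{Id}=(\mathrm{Id}-T_J)+\sum_{j=1}^J(\mathrm{Id}-T_{j-1})V_j .$$
Apply it to $v_r$, and use (2), (4) and $\sqrt{2\cdot2^{-J}}\le\delta/4$. This gives
$$\delta/4\le\sum_{j=1}^J2^{1-j/2}\|V_jv_r\|_2\qquad(r\in I).$$
Taking the $\ell^2$ norm over $r\in I$ and applying (5),
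$$\frac\delta4\sqrt{|I|}\le2\sqrt{\lambda B^{1/h}}\sum_{j=1}^J2^{j(\alpha/h-1)/2}.$$
The three stated orders follow from $32/\delta^2\le2^J<64/\delta^2$. □

### 4.2 Lower bounding the cardinality

We now reduce the lower bound to the construction of many random signs that are all associated with one response.

**Definition 3.** A *$\delta$-system of size $L$* consists of a random variable $U$ uniform on a finite abelian group $\Gamma$, a map $y:\Gamma\to\mathbb R^d$, and uniform signs $W_1,\dots,W_L$ jointly distributed with $U$, such that
$$\sup_{l\in\mathcal K_{\mathcal Y}}\big\|\mathsf E[W_r\,\psi_l(y(U))]\big\|\ge20\delta\qquad(1\le r\le L).$$

**Theorem 4.3.** *Let $\mathcal K_{\mathcal X}=\mathcal G_1$, and let $\mathcal K_{\mathcal Y}\subseteq\mathcal G_d$ contain the isotropic Gaussian kernels. Let $\delta\le1/(16h)$, $p>2h$, and let $t\ge1$ be an integer. Given a $\delta$-system of size $L$, there is a law $\mathbb P_0$ with $|\mathcal M|=2h$ that has the following properties.*

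*(a) $\lambda_h(X)\le4h+t\lambda_h(W)$. If $t=1$ and the $W_r$ are $2h$-wise independent, then so are the covariates.*

*(b) Every relevant feature has $3\delta/2\le\omega_r\le2\delta$, while $\min\{p-2h,tL\}$ irrelevant features have $\omega_r\ge3\delta$.*

*(c) Suppose that $\widetilde{\mathcal M}$ is sure on the laws that satisfy A3 and $|\mathcal M|\le2h+1$ and have the same distribution of $X$ as $\mathbb P_0$. Then, for every $n$,*
$$\mathsf E_{\mathbb P_0}|\widetilde{\mathcal M}|\ge\tfrac12\min\{p,tL\}.$$

*Proof.* **Construction.** Write $s=2h$. Let $G_1,\dots,G_s$ be independent and uniform on $\Gamma$, and put $U=G_1+\dots+G_s$. Draw $W$ from its conditional law given $U$. Let $b_1,\dots,b_s$ be further independent uniform signs. Fix an injection $\iota:\Gamma\to[0,1/100]$ and set
$$X_i=b_i+\iota(G_i)\qquad(1\le i\le s).$$

Next take $t$ noisy copies of the vector $W$, with every coordinate flipped independently with probability $1/4$. We call these coordinates *decoys*. Keep $\min\{p-s,tL\}$ of them as covariates, and fill any remaining positions with independent uniform signs. The flips give $X$ full support on a product of finite sets.

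Choose distinct points $y^+,y^-$ outside $y(\Gamma)$, and put $\theta=4s\delta\le1/2$. With probability $1-\theta$, let $Y=y(U)$. Otherwise choose $i$ uniformly from $\{1,\dots,s\}$, and let $Y=y^+$ or $y^-$ according to the sign $b_i$. The conditional law of $Y$ depends on each of $X_1,\dots,X_s$ and on no other covariate. So $\mathcal M=\{1,\dots,s\}$.

**Proof of (a).** The first $s$ covariates and the filling signs are mutually independent. By P3, conditioning on the flips, each noisy copy has $\lambda_h$ at most $\lambda_h(W)$. The bound now follows from P1 and P2.

Any $s-1$ of the variables $X_1,\dots,X_s$ are jointly independent of $U$ and of the decoys. A set of $s$ covariates that contains a decoy contains at most $s-1$ of these variables. This proves the assertion about independence.

**Proof of (b).** For $i\le s$, the variable $U$ is independent of $X_i$. Hence
$$\gamma_{k,l}(X_i,Y)=\frac{\theta}{2s}\,\|\mathsf E\,b_i\varphi_k(X_i)\|\;\|\psi_l(y^+)-\psi_l(y^-)\|.$$
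The supremum of the last factor over $l$ is $\sqrt2$. Since Gaussian kernels take values in $[0,1]$, we have $\|\mathsf Eb_i\varphi_k(X_i)\|^2\le1/2$. For $k(x,x')=e^{-2(x-x')^2}$ this quantity is at least $\frac12(e^{-2/10^4}-e^{-7})>0.49$. Therefore $3\delta/2\le\omega_i\le2\delta$.

A decoy $X_j$ made from $W_r$ is a uniform sign, and is independent of the $b_i$. Thus
$$\gamma_{k,l}(X_j,Y)=\frac{\|\varphi_k(1)-\varphi_k(-1)\|}2\cdot\frac{1-\theta}2\,\big\|\mathsf E[W_r\psi_l(y(U))]\big\|.$$
Taking suprema gives $\omega_j\ge20\delta/(4\sqrt2)>3\delta$.

**Proof of (c).** Fix a decoy $X_j$. Define $\mathbb P_{j,\varepsilon}$ from $\mathbb P_0$ by replacing $Y$, with probability $\varepsilon$, by $y^+$ or $y^-$ according to the sign $X_j$. The law of $X$ does not change, and the relevant set becomes $\{1,\dots,s,j\}$. By (b) and continuity in total variation, A3 holds for all small $\varepsilon$.

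Consequently $j\in\widetilde{\mathcal M}$ with probability at least $1/2$ under $\mathbb P_{j,\varepsilon}$. The laws of the sample under $\mathbb P_{j,\varepsilon}$ and $\mathbb P_0$ are within $n\varepsilon$ in total variation. Letting $\varepsilon\to0$ shows that $j\in\widetilde{\mathcal M}$ with probability at least $1/2$ under $\mathbb P_0$. The same holds for $j\le s$ because the procedure is sure. Summing over the decoys and the relevant features proves (c). □

By (b), all the decoys rank above all the relevant features under $\mathbb P_0$. No choice of cutoff in the *sup*-HSIC ranking can therefore separate them out.

## 5 Constructions

We give four $\delta$-systems. Throughout, $\delta$ is sufficiently small in terms of $d$ and $h$, and $s=2h$.

### 5.1 Independent signs

Let $L$ be the largest odd integer not exceeding $1/(2400\delta^2)$. Let $W_1,\dots,W_L$ be independent uniform signs, let $U\in\{-1,1\}$ be their majority, and put $y(U)=Ue_1$.

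We have $\mathsf E[W_r\mid U]=aU$, where $a=\mathsf E|\sum_rW_r|/L$. Comparing the first, second and fourth moments by Hölder's inequality gives $a\ge(3L)^{-1/2}$. Hence
$$\sup_l\|\mathsf E[W_r\psi_l(y(U))]\|=a/\sqrt2\ge(6L)^{-1/2}\ge20\delta .$$
This is a $\delta$-system of size of order $\delta^{-2}$, for all $d$ and $h$.

### 5.2 Plane waves: the case $h<d$

In this example each sign is associated with a different direction of the response, and the optimized metric finds that direction.

Let $h\le d$ and $m\ge2$. Lemma 2 provides a set $\Xi_m\subset\mathbb Z^d$ of at least $m^{d/h}/2$ frequencies. Their first coordinates lie in $[sm,(s+1)m)$ and their other coordinates lie in $[0,m)$. No signed sum of between one and $s$ distinct elements of $\Xi_m$ is zero.

Put
$$m_\delta=\Big\lfloor\frac{10^{-6}}{(d+s)\delta^2}\Big\rfloor,\qquad Q=s(s+1)m_\delta .$$
Let $U$ be uniform on $\mathbb Z_Q^d$, identified with $\{0,\dots,Q-1\}^d$, and let $y(U)=U$. Write $z_\xi=2\pi\langle\xi,U\rangle/Q$. A signed sum of at most $s$ frequencies from $\bigcup_{m\le m_\delta}\Xi_m$ has coordinates smaller than $Q$ in absolute value. It therefore vanishes modulo $Q$ only if it vanishes in $\mathbb Z^d$.

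We claim that, for $2\le m\le m_\delta$ and $\xi\in\Xi_m$,
$$\sup_{l\in\mathcal G_d}\big\|\mathsf E[\cos(z_\xi)\,\psi_l(U)]\big\|^2\ge\frac1{1010\,(d+s)\,m}. \tag{6}$$
To see this, take $\Sigma=2\pi^2\xi\xi^\top/Q^2$. Then
$$l(u,u')=\mathsf E_\tau\, e^{2\pi i\tau\langle\xi,u-u'\rangle/Q},\qquad\tau\sim N(0,1).$$
The squared norm in (6) thus equals $\mathsf E_\tau|F(\tau)|^2$, where $F(\tau)=\mathsf E_U[\cos(z_\xi)e^{i\tau z_\xi}]$.

Since $2\xi\ne0$ modulo $Q$, we have $F(1)=1/2$. Also $0\le z_\xi\le D:=2\pi(d+s)m$, so $F$ is $D$-Lipschitz. Hence $|F|\ge1/4$ on the interval $|\tau-1|\le1/(4D)$, where the normal density exceeds $1/5$. This gives $\mathsf E_\tau|F|^2\ge1/(160D)$ and proves (6).

For $\xi\in\Xi_{m_\delta}$, let the signs $W_\xi$ be conditionally independent given $U$, with conditional means $\cos z_\xi$. If $S$ is a nonempty set of at most $s$ frequencies, then
$$\mathsf E\prod_{\xi\in S}W_\xi=\mathsf E\prod_{\xi\in S}\cos z_\xi=0,$$
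because the product of cosines expands into nontrivial characters of $\mathbb Z_Q^d$. The signs are therefore uniform and $2h$-wise independent.

By (6) they form a $\delta$-system, since the right side of (6) at $m=m_\delta$ exceeds $400\delta^2$. Its size is at least $m_\delta^{d/h}/2$, which is of order $\delta^{-2d/h}$. Only metrics of rank one were used.

### 5.3 Plane waves at all scales: the case $h=d$

Keep $U$ and $y$ as in Section 5.2. For each $m\in\{2,4,8,\dots\}$ with $m\le m_\delta$, put $n_m=\lfloor m_\delta/m\rfloor$. For each $\xi\in\Xi_m$, take $n_m$ signs $W_{\xi,i}$ with conditional mean $n_m^{-1/2}\cos z_\xi$. Let all the signs be conditionally independent given $U$.

They are uniform, and by (6) they form a $\delta$-system. Each scale contributes at least $(m/2)n_m\ge m_\delta/4$ signs. The size is therefore at least of order $\delta^{-2}\log(1/\delta)$.

It remains to bound $\lambda_h(W)$. Given coefficients $a_{\xi,i}$, put $\beta_\xi=n_m^{-1/2}\sum_ia_{\xi,i}$ for $\xi\in\Xi_m$. Then $\|\beta\|_2\le\|a\|_2$. Applying P1 conditionally on $U$,
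$$\Big\|\sum a_{\xi,i}W_{\xi,i}\Big\|_{2h}\le\sqrt{4h}\,\|a\|_2+\Big\|\sum_mF_m\Big\|_{2h},\qquad F_m=\sum_{\xi\in\Xi_m}\beta_\xi e^{iz_\xi}.$$
By the choice of $Q$, these $2h$-th moments of trigonometric polynomials are unchanged if $U/Q$ is replaced by a uniform point of the torus.

By Lemma 2, a sum of $h$ elements of $\Xi_m$ determines its terms. Expanding $F_m^h$ and using Parseval's identity therefore gives
$$\|F_m\|_{2h}^{2h}\le h!\Big(\sum_{\xi\in\Xi_m}\beta_\xi^2\Big)^h .$$
In the first variable, $F_m$ has frequencies in $[sm,2sm)$. For functions with spectra in these lacunary blocks, the Littlewood–Paley inequality (Zygmund, 1959, Chapter XV) states that
$$\Big\|\sum_mF_m\Big\|_{2h}\le C_h\Big\|\Big(\sum_m|F_m|^2\Big)^{1/2}\Big\|_{2h}.$$
We apply it in the first variable and integrate over the others. By Minkowski's inequality the right side is at most $C_h(\sum_m\|F_m\|_{2h}^2)^{1/2}$, and hence at most $C_h\sqrt h\,\|\beta\|_2$. By P3, $\lambda_h(W)$ is bounded in terms of $h$ alone.

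### 5.4 A scalar response: the case $h=d=1$

Here the response occupies many scales, so that changing the bandwidth produces a family of threshold functions.

Put $M=\lfloor\log(1/\delta)/(420\delta)\rfloor$, which exceeds $1/\delta$ for small $\delta$. Let $U$ be uniform on $\{1,\dots,3M\}$, identified with $\mathbb Z_{3M}$. For $M<j\le2M$, define
$$g_j(u)=\frac{\mathbf 1\{u\ne j\}}{u-j},\qquad w_j=\tfrac12\big(g_j-\mathsf Eg_j(U)\big),$$
with $g_j(j)=0$. The functions $w_j$ are centered and bounded by one.

By Hilbert's inequality, the matrix $(g_j(u))_{j,u}$ has operator norm at most $\pi$. The Gram matrix $(\mathsf Ew_jw_{j'})$ thus has norm at most $\pi^2/(12M)$. List each $w_j$ exactly $M$ times. The resulting $M^2$ functions have a Gram matrix of norm at most $\pi^2/12<1$. Lemma 3 then gives $M^2$ pairwise independent uniform signs, whose conditional means given $U$ are the listed functions divided by three.

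Write $H_i$ for the harmonic numbers and $\beta=\Pr(U>j)$. Then
$$\mathsf E[w_j(U)\mathbf 1\{U>j\}]=\frac{(1-\beta)H_{3M-j}+\beta H_{j-1}}{6M}>\frac{\log M}{6M}.$$

Set $y(u)=R^{-u}$ and $l_j(y,y')=\exp(-R^{2j+1}(y-y')^2)$. The function $l_j(\cdot,0)$ has RKHS norm one, and $l_j(y(u),0)\to\mathbf 1\{u>j\}$ as $R\to\infty$. For large $R$, every sign $W_r$ made from $w_j$ therefore satisfies
$$\big\|\mathsf E[W_r\psi_{l_j}(y(U))]\big\|\ge\mathsf E[W_r\,l_j(y(U),0)]\ge\frac{\log M}{21M}\ge20\delta .$$
This is a $\delta$-system of size $M^2$, which is of order $\delta^{-2}\log^2(1/\delta)$.

The example can be placed on a line in $\mathbb R^d$. By Theorem 4.3, the lower bound $\min\{p,\delta^{-2}\log^2(1/\delta)\}$ for pairwise independent covariates thus holds, up to a constant, for the isotropic Gaussian family in every dimension.

## 6 Discussion

We determined how far the cardinality bound of BSL can be improved for Gaussian kernels with an optimized metric, when the response dimension is fixed. Under the moment condition A4, the classical size $O(\lambda\delta^{-2})$ is available exactly when $h>d$. Below that threshold the loss is polynomial, and it is shared by all sure screening procedures. For $h\ne d$, and for $h=d=1$, *sup*-HSIC-SIS is minimax up to constants once $n\gtrsim\delta^{-2}\log p$.

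The results have three limitations. When $h=d\ge2$, our bounds under A4 differ by a factor $\log(1/\delta)$. For proper subfamilies of $\mathcal G_d$, Theorem 4.2 applies but need not be sharp. Finally, the bound for arbitrary procedures uses the fact that A3 constrains only marginal signals. If every relevant feature were also assumed to have a large conditional effect, a joint or iterative procedure could do better, although by Theorem 4.3(b) the marginal ranking could not.

## Appendix

**Lemma 1.** *The family $\mathcal G_d$ satisfies A5 with $\alpha=d$ and a constant $B$ depending only on $d$.*

*Proof.* Suppose first that $d=1$. Each function $l(\cdot,z)$ is smooth and has total variation at most two. Let $\nu$ be the measure with density $\int|\partial_yl(y,z)|\,d\mu(l,z)$. It is nonatomic, has mass at most two, and satisfies $\rho_\mu(y,y')\le\nu([y,y'])$ for $y\le y'$. Divide the line into $\lceil2/\eta\rceil\le3/\eta$ intervals, each of $\nu$-mass at most $\eta$.

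For $d\ge2$ we use two published results.

* The sets $\{i\le m:Q_i(y)<0\}$, $y\in\mathbb R^d$, defined by $m$ polynomials of degree at most two, number at most $C_dm^d$ (Warren, 1968).
* Suppose that a set system on $N$ points has at most $C_1m^d$ traces on every $m$-point subset, with $d>1$. Then any subfamily whose members pairwise differ in more than $\varepsilon N$ points has at most $C_2\varepsilon^{-d}$ members, where $C_2$ depends only on $C_1$ and $d$. This is the packing lemma (Haussler, 1995; Matoušek, 1999, Lemma 5.14).

Write $l(y,z)=\int_0^1\mathbf 1\{l(y,z)>u\}\,du$. Each of these level sets has the form $\{Q(y)<0\}$ with $\deg Q\le2$. Replace the integral by a fine grid and the weights of $\mu$ by nearby rationals. This gives a finite list $Q_1,\dots,Q_N$, with repetitions allowed, such that
$$\rho_\mu(y,y')\le\frac\eta2+\frac{|S_y\triangle S_{y'}|}N,\qquad S_y=\{i:Q_i(y)<0\}.$$

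Choose a maximal family of sets $S_y$ that pairwise differ in more than $\eta N/4$ indices. By the two results above it has at most $B\eta^{-d}$ members. Assign each $y$ to a member within distance $\eta N/4$ of $S_y$. The resulting cells have $\rho_\mu$-diameter at most $\eta$. □

**Lemma 2.** *Let $1\le h\le d$, $s=2h$ and $m\ge2$. There is a set $\Xi_m\subset\mathbb Z^d$ with $|\Xi_m|\ge m^{d/h}/2$, whose elements have first coordinate in $[sm,(s+1)m)$ and other coordinates in $[0,m)$, such that:*

*(i) a sum of $h$ elements, with repetitions allowed, determines its terms up to order;*

*(ii) no signed sum of between one and $s$ distinct elements is zero.*

*Proof.* By Bertrand's postulate there is a prime $P$ with $m^{d/h}/2\le P\le m^{d/h}$. Bose and Chowla (1962) showed that there are $P$ integers in $[0,P^h)$ whose $h$-fold sums determine their terms; for $h=1$ this is trivial. Write each of these integers as a vector of $d$ digits in base $m$, and add $sm$ to the first coordinate.

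An equality between two $h$-fold sums of the vectors implies the same equality for the integers. This proves (i).

For (ii), suppose first that the numbers of plus and minus signs differ. The first coordinate of the sum then has absolute value at least $sm-s(m-1)>0$. If the numbers agree, each is at most $h$. A vanishing sum, padded on both sides with copies of one element, would then contradict (i). □

**Lemma 3.** *Let $w_1(U),\dots,w_L(U)$ be centered random variables bounded by one, whose Gram matrix $G=(\mathsf Ew_rw_{r'})$ has operator norm at most one. Then there are pairwise independent uniform signs $W_r$ with $\mathsf E[W_r\mid U]=w_r(U)/3$.*

*Proof.* The argument uses the sine transform of Krivine (1979). Let $G_0$ be $G$ with its diagonal set to zero. Both $G$ and its diagonal part lie between $0$ and $I$, so $\|G_0\|\le1$.

Let $S$ be the entrywise sine of $\pi G_0/4$. The operator norm is submultiplicative under entrywise products, so the power series of the sine gives $\|S\|\le\sinh(\pi/4)<1$. Thus $I-S$ is a correlation matrix.

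With probability $1/3$, draw the $W_r$ conditionally independently given $U$, with means $w_r(U)$. With probability $2/3$, let $W_r=\operatorname{sign}Z_r$, where $Z\sim N(0,I-S)$ is independent of $U$. The conditional means are then $w_r(U)/3$, and each sign is uniform. For $r\ne r'$, the arcsine formula for Gaussian signs gives
$$\mathsf EW_rW_{r'}=\frac13G_{rr'}+\frac23\cdot\frac2\pi\arcsin\Big(-\sin\frac{\pi G_{rr'}}4\Big)=0 .$$
Two uncorrelated uniform signs are independent. □
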